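# Uniqueness and Folk Theorems for Major Minor LQG Mean-Field Game Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the affine equilibrium of a finite-horizon major-minor (MM) LQG mean-field game (MFG) is the only closed-loop Nash equilibrium of the infinite-population system. The costs are convex and the usual consistency (Riccati) equations are assumed solvable. Strategies may be nonlinear and history dependent, with no growth condition, provided the population's response is defined along every path of the major agent. Apart from two degenerate cases, the equilibrium is unique if and only if the major agent's control matrix and noise matrix have the same range. Whenever uniqueness fails, a folk theorem holds: the state law generated by any square-integrable control of the major agent, with the minor agents responding optimally, is a limit of exact equilibrium laws. For an underactuated major agent with nondegenerate noise and generic coupling, this remains true among equilibria that have no off-path histories.

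**Keywords:** major-minor mean-field games, LQG systems, uniqueness of Nash equilibria, folk theorem

## 1. Introduction

Mean-field games with a major agent were introduced in [2] for LQG systems and extended to nonlinear systems in [3]. Probabilistic formulations are developed in [4, 5], master equations in [6, 7], and a Stackelberg formulation in [8]. In the LQG case the closed-loop approaches lead to one and the same affine equilibrium [9, 10].

The classical derivation of this equilibrium postulates affine control laws. Firoozi, Jaimungal and Caines [1] raise the question of whether the equilibrium is a product of such a priori assumptions. They recover it by convex analysis, without postulating the dynamics of the mean field. Their admissible controls are still linear feedbacks, however, so the question remains for general strategies.

The available uniqueness theorems also restrict the strategies. The work [11] treats Markov feedbacks that are bounded for the minor agents and satisfy a BMO condition for the major agent. The work [12] proves uniqueness among Lipschitz Markov feedbacks. In [13] affinity is proved without an ansatz, under a small-gain condition, for controls based on exogenous observations; there the population does not react to a deviation of the major agent. For deterministic dynamic games, memory is known to create informational non-uniqueness, and additive noise is the classical remedy [14]. In the same direction, [15] shows that Brownian monitoring removes intertemporal incentives for a large player of known type, with bounded actions, who faces myopic small players.

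In this work we classify the finite-horizon infinite-population systems of [1] according to whether their equilibrium is unique. Let $B_0$ and $\sigma_0$ be the major agent's control and noise matrices. For convex costs and solvable consistency equations, the main results are as follows.

- If $\operatorname{ran}B_0=\operatorname{ran}\sigma_0$, every Nash equilibrium is the affine one. No Markov, regularity, growth, monotonicity or smallness condition is used. In this case solvability of the consistency equations is also necessary for equilibria to exist from all initial data.
- If the ranges differ, uniqueness holds only when $B_0=0$ or when the minor agents cannot affect the major agent's cost. In every other case, exact equilibria approximate the outcome of any square-integrable control of the major agent, however short the horizon. This includes the open-loop Nash and Stackelberg outcomes when they exist.
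- Nondegenerate noise does not remove this multiplicity. If $\operatorname{ran}B_0\subsetneq\operatorname{ran}\sigma_0$, the folk theorem holds among equilibria with no off-path histories exactly when an explicit coupling kernel is nonzero.

The non-affine equilibria that we construct use memory and unbounded control sets. We make no claim about Markov equilibria when the ranges differ, or about finite populations.

Several ideas are borrowed. The minor agents' optimality condition is the vanishing Gâteaux derivative of [1]. The uniqueness proof uses an Azéma–Yor process [19] and an exponential test function familiar from quadratic BSDEs [20]. The constructions provide incentives through continuation costs as in [16], enforce punishments by further punishments as in [17], and punish a large player through the expectations of small ones as in [18].

Section 2 collects tools from stochastic analysis. Section 3 describes the game and states the results. Section 4 proves uniqueness, and Section 5 proves the folk theorems.

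## 2. Stochastic Analysis Overview

Let $W$ be the canonical process on the continuous $\mathbb R^r$-valued paths on $[0,T]$. Let $\mathbb W$ be Wiener measure and $\mathcal E$ the stochastic exponential.

**Theorem 1 (Change of Measure [21, Thms. 7.5–7.7], [22, Thm. III.5.24]).** *Let $\theta$ be progressive. Suppose that under $\mathbb P$ we have $\int_0^T|\theta|^2dt<\infty$ a.s. and $w=W-\int\theta\,dt$ is a Wiener process. Then $\mathbb P\ll\mathbb W$, and the density process equals $\mathcal E(\int\theta^\intercal dW)$ up to its first zero. Moreover, $\mathbb P\sim\mathbb W$ if and only if $\int_0^T|\theta|^2dt<\infty$ $\mathbb W$-a.s. Every $\mathbb P$-martingale is a constant plus a stochastic integral with respect to $w$.*

**Theorem 2 (Energy and Entropy [23, 24]).** *If $\mathbb P$ has finite entropy relative to $\mathbb W$ and drift $\theta$, this entropy equals $\frac12\mathbb E\int|\theta|^2dt$. If $w$ is a Wiener process in any filtration and $\theta$ is progressive, the law of $w+\int\theta\,dt$ has relative entropy at most $\frac12\mathbb E\int|\theta|^2dt$.*

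The next lemma will take the place of a growth assumption.

**Lemma 1 (Absorption of the Running Maximum).** *Let $\lambda>0$, and let $N$ be a continuous real process on $[a,b]$ such that $e^{-\lambda N}$ is a local supermartingale. If $N_b\le\Xi+\frac12\max_{[a,b]}N$ for a random variable $\Xi\ge0$, then*
$$N_a\le2\,\mathbb E[\Xi\mid\mathcal F_a]+2\lambda^{-1}\log2 .$$

*Proof.* Let $G=e^{-\lambda N}$, with running minimum $\underline G$. Since $G=\underline G$ on the support of $d\underline G$,
$$d\big(\underline G^{1/2}+G\,\underline G^{-1/2}\big)=\underline G^{-1/2}dG .$$
The process in brackets is therefore a positive local supermartingale, hence a supermartingale. By hypothesis $G_b\underline G_b^{-1/2}\ge e^{-\lambda\Xi}$. Thus $2e^{-\lambda N_a/2}\ge\mathbb E[e^{-\lambda\Xi}\mid\mathcal F_a]$, and Jensen's inequality gives the claim. ∎

## 3. Major Minor LQG Mean-Field Game Systems

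We write $|a|_M^2=a^\intercal Ma$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. Dynamics

There are $K$ types of minor agents, in proportions $\pi_k$. For a matrix $M$ put $M^\pi=[\pi_1M,\dots,\pi_KM]$. The major agent and a minor agent of type $k$ satisfy
$$
\begin{aligned}
dx^0_t&=[A_0x^0_t+F_0^\pi\bar x_t+B_0u^0_t+b_0(t)]dt+\sigma_0dw^0_t,\\
dx^i_t&=[A_kx^i_t+F_k^\pi\bar x_t+G_kx^0_t+B_ku^i_t+b_k(t)]dt+\sigma_kdw^i_t .
\end{aligned}\tag{1}
$$
States lie in $\mathbb R^n$ and controls in $\mathbb R^m$. The matrices are constant, $b_0$ and $b_k$ are continuous, and $\bar x$ stacks the mean states $\bar x^k$ of the types. The private data $(x_0^i,w^i)$ are independent of the major agent, and $x_0^i$ is square integrable with mean $\bar x_0^k$.

The extended state $X=(x^0,\bar x)\in\mathbb R^d$, $d=n+nK$, has a deterministic initial value. Without loss of generality $\sigma_0\in\mathbb R^{n\times r}$ is injective, with pseudoinverse $\sigma_0^+$. The case $r=0$ is allowed.

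#### 3.1.1. Control σ-Fields

All agents observe the history of $X$. They therefore observe the major agent's net input
$$\xi_t=\int_0^tB_0u^0_s\,ds+\sigma_0w^0_t=x^0_t-x^0_0-\int_0^t(A_0x^0_s+F_0^\pi\bar x_s+b_0)\,ds .$$
We take $\xi$ to be the canonical process on the space $\Omega$ of continuous $\mathbb R^n$-valued paths starting at $0$. Its filtration is $(\mathcal F_t)$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 1 (Major Agent Strategies).** A strategy of the major agent is a probability $\mathbb P$ on $\Omega$ together with a progressive process $u^0$, such that $\mathbb E\int_0^T|u^0|^2dt<\infty$ and $\xi-\int B_0u^0dt=\sigma_0w^0$ for an $(\mathcal F_t)$-Wiener process $w^0$.

**Assumption 2 (Minor Agent Strategies).** A strategy of type $k$ is a progressive function $u^k(t,\xi,x_0^i,w^i)$ such that $\mathbb E^i\int_0^T|u^k|^2dt<\infty$ for every $\xi\in\Omega$. Here $\mathbb E^i$ integrates the private data.

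Assumption 2 says that play is defined whatever the major agent does. No bound in $\xi$ is imposed.

The *mean control* $\bar u$ stacks the functions $\bar u^k=\mathbb E^iu^k$. Averaging (1) gives, path by path,
$$dX_t=(\tilde AX_t+\tilde B\bar u_t+\tilde b)\,dt+\iota\,d\xi_t,\qquad \iota=\begin{bmatrix}\mathbb I_n\\0\end{bmatrix},\quad\tilde B=\begin{bmatrix}0\\B\end{bmatrix}.\tag{2}$$
Here $B=\operatorname{diag}(B_k)$ and $\tilde b=(b_0,\dots,b_K)$. The block rows of $\tilde A$ are $[A_0,F_0^\pi]$ and $[G_k,A_k\mathbf e_k+F_k^\pi]$, where $\mathbf e_k\bar x=\bar x^k$. We put $\mathbb B_0=\iota B_0$.

### 3.2. Cost Functionals

Let $y^0=\mathbb H_0X-\eta_0$ with $\mathbb H_0=[\mathbb I_n,-H_0^\pi]$, and let $y^i=x^i-H_kx^0-\widehat H_k^\pi\bar x-\eta_k$. The costs are
$$
\begin{aligned}
J_0&=\tfrac12\mathbb E\Big[|y^0_T|^2_{\widehat Q_0}+\int_0^T\big(|y^0_t|^2_{Q_0}+|u^0_t|^2_{R_0}\big)dt\Big],\\
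J_k&=\tfrac12\mathbb E\,\mathbb E^i\Big[|y^i_T|^2_{\widehat Q_k}+\int_0^T\big(|y^i_t|^2_{Q_k}+|u^i_t|^2_{R_k}\big)dt\Big].
\end{aligned}
$$

**Assumption 3 (Convexity).** $Q_k\ge0$, $\widehat Q_k\ge0$ and $R_k>0$ for $0\le k\le K$.

The cross terms $2y^\intercal Nu$ allowed in [1] are removed by the substitution $u\mapsto u+R^{-1}N^\intercal y$. It preserves the form of the model, as well as $B_0$ and $\sigma_0$, and we work in these coordinates.

We write $f_t=\frac12|y_t^0|^2_{Q_0}$ and $I_{a,b}=\int_a^b(f_t+\frac12|u^0_t|^2_{R_0})dt$. The major agent's continuation cost is $\mathcal J_t=\mathbb E_t[I_{t,T}+\frac12|y^0_T|^2_{\widehat Q_0}]$.

**Definition 1 (Nash Equilibrium).** A profile with finite costs is a Nash equilibrium if:

1. $(\mathbb P,u^0)$ minimizes $J_0$ when the functions $u^k$ are held fixed;
2. each $u^k$ minimizes $J_k$ over square-integrable progressive controls when $\mathbb P$ and $X$ are held fixed.

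Equilibria with the same $\mathbb P$ and almost everywhere equal controls are identified.

### 3.3. Consistency Equations

Let $A,Q,\widehat Q,R$ be block diagonal over the types $1,\dots,K$, and let $\eta$ stack the $\eta_k$. Let $\mathbb H$ have block rows $[-H_k,\mathbf e_k-\widehat H_k^\pi]$. Set
$$S_0=\mathbb B_0R_0^{-1}\mathbb B_0^\intercal,\quad S=\tilde BR^{-1}B^\intercal,\quad\mathbb A_0=\tilde A-S\bar\Pi,\quad\mathbb A=\mathbb A_0-S_0\Pi_0 .$$
The consistency equations are
$$
\begin{aligned}
-\dot\Pi_0&=\Pi_0\mathbb A_0+\mathbb A_0^\intercal\Pi_0-\Pi_0S_0\Pi_0+\mathbb H_0^\intercal Q_0\mathbb H_0,&\Pi_0(T)&=\mathbb H_0^\intercal\widehat Q_0\mathbb H_0,\\
-\dot{\bar\Pi}&=\bar\Pi\mathbb A+A^\intercal\bar\Pi+Q\mathbb H,&\bar\Pi(T)&=\widehat Q\mathbb H .
\end{aligned}\tag{3}
$$
This is the matrix system of [1] in reduced form (compare [10]). In the notation of [1], the $k$th block row of $\bar\Pi$ is $[\Pi_{k,12},\Pi_{k,11}\mathbf e_k+\Pi_{k,13}]$.

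**Assumption 4 (Solvability).** System (3) has a solution on $[0,T]$.

This always holds for small $T$, and the solution is real analytic. With $\mathfrak b=\tilde b-S\bar s-S_0s_0$, the offsets solve the linear system
$$
\begin{aligned}
-\dot s_0&=\mathbb A^\intercal s_0+\Pi_0(\tilde b-S\bar s)-\mathbb H_0^\intercal Q_0\eta_0,&s_0(T)&=-\mathbb H_0^\intercal\widehat Q_0\eta_0,\\
-\dot{\bar s}&=A^\intercal\bar s+\bar\Pi\mathfrak b-Q\eta,&\bar s(T)&=-\widehat Q\eta .
\end{aligned}
$$
The affine laws are
$$\hat u^0(t,x)=-R_0^{-1}\mathbb B_0^\intercal(\Pi_0x+s_0),\qquad\hat u(t,x)=-R^{-1}B^\intercal(\bar\Pi x+\bar s).$$
For an arbitrary profile we define the *residuals* $\beta_t=u^0_t-\hat u^0(t,X_t)$ and $\delta_t=\bar u_t-\hat u(t,X_t)$. Then (2) takes the two forms
$$dX_t=(\mathbb A_0X_t+\tilde b-S\bar s+\tilde B\delta_t)\,dt+\iota\,d\xi_t,\tag{4}$$
$$dX_t=(\mathbb AX_t+\mathfrak b+\mathbb B_0\beta_t+\tilde B\delta_t)\,dt+\iota\sigma_0\,dw^0_t.\tag{5}$$

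Let $\Psi$ solve $\partial_t\Psi(t,s)=-(A^\intercal-\bar\Pi(t)S)\Psi(t,s)$ with $\Psi(s,s)=\mathbb I$. Define the analytic kernels
$$\mathcal K(t,s)=-R^{-1}B^\intercal\Psi(t,s)\bar\Pi(s)\mathbb B_0,\qquad\Gamma(t,s)=\Pi_0(t)\tilde B\,\mathcal K(t,s).$$

**Lemma 2 (Minor Agents' Best Response).** *Fix a strategy of the major agent and a mean control that is square integrable under it. This mean control is the average of best responses of the minor agents if and only if*
$$\delta_t=\mathbb E_t\int_t^T\mathcal K(t,s)\beta_s\,ds\qquad dt\otimes\mathbb P\text{-a.e.}\tag{6}$$
*The best responses are then almost everywhere unique.*

*Proof.* The functional $J_k$ is strictly convex. As in [1], its Gâteaux derivative vanishes exactly when $u^i=-R_k^{-1}B_k^\intercal p^i$, where $p^i_t$ is the conditional expectation of
$$e^{A_k^\intercal(T-t)}\widehat Q_ky^i_T+\int_t^Te^{A_k^\intercal(s-t)}Q_ky^i_s\,ds$$
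given the agent's information. Let $\bar p$ stack the averages $\mathbb E^ip^i$. Then $\bar u=-R^{-1}B^\intercal\bar p$ is necessary.

It is also sufficient. Let $P_k$ solve the single-agent Riccati equation with data $(A_k,B_k,Q_k,\widehat Q_k,R_k)$, and take $u^i=\bar u^k-R_k^{-1}B_k^\intercal P_k(x^i-\bar x^k)$. Then $x^i-\bar x^k$ is a centred function of the private data, and $p^i=\bar p^k+P_k(x^i-\bar x^k)$.

By (3) and (5), $q=\bar p-\bar\Pi X-\bar s$ is the unique square-integrable solution of
$$q_t=\mathbb E_t\int_t^T(A^\intercal q_s+\bar\Pi\mathbb B_0\beta_s+\bar\Pi\tilde B\delta_s)\,ds .$$
The optimality condition reads $\delta=-R^{-1}B^\intercal q$. If it holds, variation of constants gives $q_t=\mathbb E_t\int_t^T\Psi(t,s)\bar\Pi\mathbb B_0\beta_s\,ds$, and (6) follows. Conversely, under (6) this last process solves the displayed equation, so it equals $q$. ∎

Let $V(t,x)=\frac12x^\intercal\Pi_0x+s_0^\intercal x+V(t,0)\ge0$ be the major agent's cost from $(t,x)$ when $\beta=\delta=0$. Nonnegativity implies $\Pi_0\ge0$ and $s_0\in\operatorname{ran}\Pi_0$. Put $p^0_t=\Pi_0X_t+s_0$ and $L_t=\tilde B^\intercal p^0_t$. Itô's formula gives
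$$d\big(V(t,X_t)+I_{0,t}\big)=\big(\tfrac12|\beta_t|^2_{R_0}+L_t^\intercal\delta_t\big)dt+p_t^{0\intercal}\iota\sigma_0\,dw^0_t .\tag{7}$$
By (6) and (7), the profile $\beta=\delta=0$ is a Nash equilibrium. We call it the *affine equilibrium*.

### 3.4. Solutions to Major Minor LQG MFG Problems

For a square-integrable $\beta$ that is progressive with respect to $w^0$, let $X^\beta$ solve (5)–(6). Let $\mathfrak L$ be the set of laws of these processes. The proof of Lemma 2, read in the filtration of $w^0$, identifies $\mathfrak L$. It consists of the outcomes of arbitrary square-integrable $w^0$-adapted controls of the major agent when the minor agents respond optimally.

**Theorem 3 (Uniqueness Criterion and Folk Theorem).** *Let Assumptions 1–4 hold. The affine equilibrium is the only Nash equilibrium if and only if at least one of the following holds:*

- **(U1)** $\operatorname{ran}B_0=\operatorname{ran}\sigma_0$;
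- **(U2)** $B_0=0$;
- **(U3)** $Q_0\mathbb H_0\tilde A^j\tilde B=\widehat Q_0\mathbb H_0\tilde A^j\tilde B=0$ *for* $0\le j<d$.

*If none of them holds, then:*

*(a) every law in $\mathfrak L$ is a limit of equilibrium laws of $X$, in the 2-Wasserstein distance on $C([0,T];\mathbb R^d)$;*

*(b) every number in $[V(0,X_0),\infty)$ is the major agent's cost in some equilibrium.*

When $\operatorname{ran}B_0\subset\operatorname{ran}\sigma_0$ we write
$$B_0=\sigma_0\Theta,\qquad\Lambda=\Theta R_0^{-1}\Theta^\intercal,\qquad W=\sigma_0^+\xi,$$
and regard $\mathbb W$ as the law of $\xi$ under $u^0=0$. By Theorem 1, every strategy of the major agent is absolutely continuous with respect to $\mathbb W$. We call an equilibrium *fully supported* if $\mathbb P\sim\mathbb W$. No deviation of the major agent can then reach a null set of histories, so the equilibrium does not rest on threats that are never tested.

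**Theorem 4 (Fully Supported Equilibria).** *Let Assumptions 1–4 hold and let $\operatorname{ran}B_0\subsetneq\operatorname{ran}\sigma_0$. If $\Gamma\not\equiv0$, then (a) and (b) hold with fully supported equilibria. If $\Gamma\equiv0$, the affine equilibrium is the only fully supported one.*

**Theorem 5 (Necessity of the Consistency Equations).** *Let Assumptions 1–3 and (U1) hold. The game has a Nash equilibrium from every initial time in $[0,T)$ and every initial state in $\mathbb R^d$ if and only if Assumption 4 holds.*

**Remark 1.** Evaluating $\Gamma(T,T)$ shows that $\Gamma\not\equiv0$ under the generic condition
$$\widehat Q_0H_0\sum_k\pi_kB_kR_k^{-1}B_k^\intercal\widehat Q_kH_kB_0\ne0 .$$
Under this condition the folk theorem applies whenever $\sigma_0$ is invertible, $m<n$, and (3) is solvable. In contrast, a scalar system with $\sigma_0\neq0$ and solvable (3) always has exactly one equilibrium.

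## 4. Uniqueness of the Affine Equilibrium

### 4.1. Equal Ranges

Assume (U1) and fix an equilibrium. The case $r=0$ falls under (U2), so let $r\ge1$. Then $\lambda\mathbb I\le\Lambda\le\bar\lambda\mathbb I$ for some $\lambda,\bar\lambda>0$. The proof has four steps:

- (i.a) derive the major agent's first-order condition;
- (i.b) show that the equilibrium is fully supported;
- (i.c) deduce a quadratic bound on the continuation cost;
- (i.d) show that the residuals vanish.

**Step (i.a).** By Theorem 1, the martingale $M_t=\mathcal J_t+I_{0,t}$ equals $J_0+\int_0^tZ^\intercal dw^0$ for some $Z$. Put
$$\omega_t=-(u^0_t+R_0^{-1}\Theta^\intercal Z_t)\mathbf 1_{t\le\vartheta},$$
where $\vartheta$ is a stopping time up to which $\int(|u^0|^2+|Z|^2)dt$ and $\int(\Theta\omega)^\intercal dw^0$ are bounded. The bounded density $\mathcal E(\int(\Theta\omega)^\intercal dw^0)_T$ defines a strategy $(\mathbb P^\omega,u^0+\omega)$. Its cost is
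$$\mathbb E^\omega\Big[M_\vartheta+\int_0^T\big(\omega^\intercal R_0u^0+\tfrac12|\omega|^2_{R_0}\big)dt\Big]=J_0-\tfrac12\mathbb E^\omega\int_0^T|\omega|^2_{R_0}dt .$$
Optimality forces $\omega=0$. Letting $\vartheta\uparrow T$, we obtain $u^0=-R_0^{-1}\Theta^\intercal Z$ and $|u^0|^2_{R_0}=|Z|_\Lambda^2$. Hence $U_t=\mathcal J_t+\int_0^tf_s\,ds$ satisfies
$$dU_t=-\tfrac12|Z_t|_\Lambda^2dt+Z_t^\intercal dw^0_t=\tfrac12|Z_t|_\Lambda^2dt+Z_t^\intercal dW_t .\tag{8}$$
We use the everywhere defined version $Z=-\Lambda^{-1}\Theta u^0$.

**Step (i.b).** The state cost $\mathcal C=\int_0^Tf_t\,dt+\frac12|y_T^0|^2_{\widehat Q_0}$ is finite on every path by Assumption 2. Thus $G_t=\mathbb E^{\mathbb W}_te^{-\lambda\mathcal C}$ is continuous and strictly positive on $[0,T]$. Write $G=G_0\,\mathcal E(\int\theta^\intercal dW)$. We claim that for every $t$,
$$U_t\le-\lambda^{-1}\log G_t\qquad\mathbb P\text{-a.s.}\tag{9}$$

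On the event where (9) fails, let the major agent switch at time $t$ to the law with conditional density $G_T/G_t$ relative to $\mathbb W$. This law is produced by the control $R_0^{-1}\Theta^\intercal\Lambda^{-1}\theta$, whose squared $R_0$-norm is at most $|\theta|^2/\lambda$. By Theorem 2, the conditional expectation of $\mathcal C$ plus the remaining control cost is then at most
$$\mathbb E_t^{\rm new}\big[\mathcal C+\lambda^{-1}\log(G_T/G_t)\big]=-\lambda^{-1}\log G_t<U_t .$$
By optimality the event is null, which proves (9).

Let $\zeta$ be the first zero of the density of $\mathbb P$ relative to $\mathbb W$. On $\{\zeta\le T\}$, Theorem 1 gives $\int_0^\zeta|Z|^2dt=\infty$ $\mathbb W$-a.s. The law of large numbers for local martingales then gives
$$U_0+\int_0^t\big(\tfrac12|Z|_\Lambda^2ds+Z^\intercal dW\big)\longrightarrow+\infty\quad\text{as }t\uparrow\zeta .$$
By (8) and (9), this process is at most $-\lambda^{-1}\log G_t$ for all rational $t<\zeta$, $\mathbb W$-a.s. That bound stays finite as $t\uparrow\zeta$. Hence $\mathbb W(\zeta\le T)=0$, and $\mathbb P\sim\mathbb W$.

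**Step (i.c).** We argue backwards in time. Suppose that $\beta=0$ on $[b,T]$, as is trivially true for $b=T$. Then $\delta=0$ there and $\mathcal J_b=V(b,X_b)$. Let $a=(b-\tau)^+$ with $\tau$ small. The constants below do not depend on $b$ or $\tau$.

For $t\in[a,b]$ put $h_t=\mathbb E_t\int_t^b|\beta|^2_{R_0}ds$, which is finite. By (6), $|\delta_t|^2\le Ch_t$. Equation (5) then gives $\mathbb E_t|X_s|^2\le C(1+|X_t|^2+h_t)$ for $s\in[t,b]$. Since $|\beta|\le C(1+|X|+|u^0|)$,
$$h_t\le C\mathcal J_t+C\tau(1+|X_t|^2+h_t).$$
For small $\tau$ it follows that
$$|\delta_t|^2+h_t\le C(1+|X_t|^2+\mathcal J_t).\tag{10}$$
By Step (i.b), this also holds almost everywhere under $\mathbb W$.

Fix $t\in[a,b]$. Put $N_s=\mathcal J_s+\int_t^sf$ and $\Xi=1+|X_t|^2+\max_{[t,b]}|W-W_t|^2$. Applying Gronwall's inequality to (4), with (10), gives the pathwise bound
$$\max_{[t,b]}|X|^2\le C\,\Xi+C\tau\max_{[t,b]}N .$$
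Since $N_b=V(b,X_b)+\int_t^bf$, we get $N_b\le C\,\Xi+\frac12\max_{[t,b]}N$ for small $\tau$. By (8) and $\Lambda\ge\lambda\mathbb I$, the process $e^{-\lambda N}$ is a local $\mathbb W$-supermartingale. Lemma 1, applied under $\mathbb W$, and (10) now yield
$$\mathcal J_t+h_t+|\delta_t|^2\le C(1+|X_t|^2)\quad\text{on }[a,b].\tag{11}$$

**Step (i.d).** By (8), $\exp\{\frac\lambda2(\mathcal J_t+\frac14\int_a^t|u^0|_{R_0}^2ds)\}$ is a positive local $\mathbb P$-supermartingale. Hence
$$\mathbb E_a\exp\Big(\tfrac\lambda8\int_a^b|u^0|^2_{R_0}ds\Big)<\infty .$$
By (4) and (11),
$$\mathsf X:=1+\max_{[a,b]}|X|^2\le C\Big(1+|X_a|^2+\tau\int_a^b|u^0|^2ds+\max_{[a,b]}|w^0-w^0_a|^2\Big).$$
So for any prescribed $C'$, we have $\mathbb E_ae^{C'\mathsf X}<\infty$ a.s. once $\tau$ is small enough.

Let $Y_t=\mathcal J_t-V(t,X_t)$ and $\widehat Z=Z-\sigma_0^\intercal\iota^\intercal p^0$. Then $Y_b=0$, $|Y|\le C\mathsf X$ and $\beta=-R_0^{-1}\Theta^\intercal\widehat Z$. By (7) and (8),
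$$dY_t=-\big(\tfrac12|\beta_t|^2_{R_0}+L_t^\intercal\delta_t\big)dt+\widehat Z_t^\intercal dw^0_t .$$
Take $\psi(y)=(e^{\bar\lambda y}-1-\bar\lambda y)/\bar\lambda$. Since $|\beta|^2_{R_0}\le\bar\lambda|\widehat Z|^2$, the drift of $\psi(Y)$ is at least $\frac12|\beta|^2_{R_0}-\psi'(Y)L^\intercal\delta$.

We have $|\psi'|\le C(\sqrt\psi+\psi)$. Using $|\delta|\le C\sqrt h$ with the first term and (11) with the second,
$$|\psi'(Y)L^\intercal\delta|\le C(1+|X|^2)\,\Phi,\qquad\Phi:=\psi(Y)+\tfrac12h\le e^{C\mathsf X}.$$
Localization and dominated convergence give
$$\Phi_t\le C\,\mathbb E_t\int_t^b(1+|X_s|^2)\Phi_s\,ds .$$
Iterating $j$ times with the tower property, $\Phi_t\le\mathbb E_t[(C\mathsf X)^je^{C\mathsf X}/j!]$. This tends to zero, because $\mathbb E_ae^{2C\mathsf X}<\infty$ for small $\tau$.

Thus $\beta=0$ on $[a,b]$. After finitely many steps $\beta=0$ on $[0,T]$, and $\delta=0$ by (6). Equation (5) then determines the law of $(X,\xi)$, so the equilibrium is the affine one. ∎

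### 4.2. Degenerate Couplings

**Lemma 3 (Harmless Responses).** *Let $X^*$ solve (4) with $\delta=0$.*

*(i) On any path along which $\Pi_0\tilde B\delta=0$ a.e., we have $L^\intercal\delta=0$ a.e. Moreover, $X$ and $X^*$ give the same $p^0$ and the same running and terminal state costs to the major agent.*

*(ii) Condition (U3) is equivalent to $\Pi_0\tilde B\equiv0$.*

*Proof.* (i) The first claim follows from $p^0\in\operatorname{ran}\Pi_0$. For $e=X-X^*$, equations (3) and (4) give
$$\tfrac d{dt}|e|^2_{\Pi_0}=|\Pi_0e|^2_{S_0}-|\mathbb H_0e|^2_{Q_0}\le C|e|^2_{\Pi_0}.$$
Hence $\Pi_0e=0$. It follows that $Q_0\mathbb H_0e=0$ and $\widehat Q_0\mathbb H_0e_T=0$.

(ii) Let $\Pi_0'$ solve the first equation of (3) with $\tilde A$ in place of $\mathbb A_0$. If either $\Pi_0\tilde B$ or $\Pi_0'\tilde B$ vanishes identically, then $\Pi_0$ and $\Pi_0'$ solve the same equation and coincide.

Now $|x|^2_{\Pi_0'(t)}$ is the value of a deterministic LQ problem with $R_0>0$. It vanishes exactly when $Q_0\mathbb H_0e^{\tilde A(s-t)}x=0$ for $s\in[t,T]$ and $\widehat Q_0\mathbb H_0e^{\tilde A(T-t)}x=0$. Requiring this for all $t$ and all $x\in\operatorname{ran}\tilde B$ is (U3). ∎

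Under (U2), optimality gives $u^0=0=\hat u^0$, so $\beta=\delta=0$.

Under (U3), Lemma 3 and (7), applied to $X^*$, show that every strategy of the major agent costs
$$V(0,X_0)+\tfrac12\mathbb E\int_0^T|\beta|^2_{R_0}dt .$$
The control $\hat u^0(t,X^*_t)$ has $\beta=0$. Every equilibrium therefore has $\beta=0$, and then $\delta=0$.

The same argument proves the second assertion of Theorem 4. If $\Gamma\equiv0$, then (6) gives $\Pi_0\tilde B\delta=0$ a.e. under $\mathbb P$. If also $\mathbb P\sim\mathbb W$, this identity holds under every deviation.

### 4.3. Proof of Theorem 5

Sufficiency was shown in Section 3.3. For necessity, suppose that the maximal solution of (3) exists on $(t_*,T]$ with $t_*\ge0$. The preceding arguments apply on each $[t,T]$ with $t>t_*$. So any equilibrium started at $t_*$ satisfies $u^0=\hat u^0(t,X)$ and $\bar p=\bar\Pi X+\bar s$ on $(t_*,T]$.

Choose equilibria started at $t_*$ from $0$ and from each basis vector of $\mathbb R^d$. Subtracting the expectations of $(X,\bar p,u^0)$ in the first from those in the others gives matrix functions $(\mathbf X,\mathbf p,\mathbf u)$. The first two are continuous on $[t_*,T]$, the third is square integrable, and $\mathbf X(t_*)=\mathbb I$. On $(t_*,T]$ we have $\dot{\mathbf X}=\mathbb A\mathbf X$ and
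$$\mathbf p=\bar\Pi\mathbf X,\qquad-\tfrac d{dt}(\mathbf X^\intercal\Pi_0\mathbf X)=\mathbf X^\intercal\mathbb H_0^\intercal Q_0\mathbb H_0\mathbf X+\mathbf u^\intercal R_0\mathbf u .$$
Thus $\bar\Pi$ and $\Pi_0$ stay bounded as $t\downarrow t_*$, which contradicts maximality. ∎

## 5. Construction of Non-Affine Equilibria

In this section $\beta$ and $\delta$ denote prescribed residuals, and $\beta'$ is the residual of an arbitrary strategy of the major agent. Unless stated otherwise, $\beta=\delta=0$. By Lemma 2, it suffices to define a progressive $\delta$ that is square integrable in time on every path, and to check three things: square integrability of $\beta$, identity (6), and the major agent's optimality.

The major agent is first induced to follow a target control by means of a running debt. The debt is then settled near the terminal time.

### 5.1. Incentive Blocks

Put $|x|_*=\max\{|\sigma_0^+x|,|x-\sigma_0\sigma_0^+x|\}$. A *block* on $[a,b]$ is defined on continuous $\mathbb R^n$-valued paths $\nu$ with $\nu_a=0$. It consists of a radius $\varrho$, a finite grid $a=a_0<a_1<\dots$ ending at $b$, and bounded Borel $\mathbb R^n$-valued functions $Z^l$ of $(\sigma_0^+\nu_{a_0},\dots,\sigma_0^+\nu_{a_l})$.

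Let $\vartheta$ be the first time at which $|\nu|_*=\varrho$. Set
$$Z_t=\mathbf 1_{t<\vartheta}\sum_lZ^l\mathbf 1_{(a_l,a_{l+1}]}(t),\qquad\beta_t=-R_0^{-1}B_0^\intercal Z_t,\qquad\delta_t=\int_t^b\mathcal K(t,s)\,\mathbb E[\beta_s(\nu^t)]\,ds .$$
Here $\nu^t$ follows $\nu$ up to time $t$ and continues with the increments of $\sigma_0$ times an independent Wiener process. The path $\nu$ is tied to $\xi$ by (4) and
$$\nu_t=\xi_t-\xi_a-\int_a^tB_0\big(\hat u^0(s,X_s)+\beta_s\big)ds.\tag{12}$$
The *payment* made during the block is
$$D=\int_a^b\big(\tfrac12|\beta|^2_{R_0}+L^\intercal\delta\big)dt-\int_a^bZ^\intercal d\nu .$$
The last integral is a finite sum.

**Lemma 4 (Blocks).** *Given $X_a$, equations (4) and (12) define a bijection between the paths $\nu$ and $\xi-\xi_a$, Borel and nonanticipative in both directions. The payment $D$ is bounded over all paths. Every strategy of the major agent satisfies*
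$$\mathbb E_a[I_{a,b}+V(b,X_b)-D]=V(a,X_a)+\tfrac12\mathbb E_a\int_a^b|\beta'-\beta|^2_{R_0}dt.\tag{13}$$

*Proof.* Given $\nu$, the state solves the linear equation (5) with $d\nu$ in place of $\sigma_0dw^0$. Then (12) determines $\xi$.

For the converse, fix the past at a grid time $a_l$. Before $\vartheta$ and for $t<s\wedge a_{l+1}$, the function $\mathbb E[\beta_s(\nu^t)]$ is a bounded solution of the backward heat equation in the variable $\sigma_0^+\nu_t$, on a ball. On compact subsets of that ball its gradient is at most $C(s\wedge a_{l+1}-t)^{-1/2}$. So $\delta_t$ is bounded, and it is locally Lipschitz in $\nu_t$ on $[a_l,a_{l+1})\times\{|\nu_t|_*<\varrho\}$.

Equations (4) and (12) therefore have a unique solution up to $a_{l+1}\wedge\vartheta$. It extends continuously to that time, because the drift has linear growth. After $\vartheta$ the equations are linear. Induction over the grid gives the inverse map.

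The state is bounded before $\vartheta$, and $\beta,\delta,Z$ vanish afterwards, so $D$ is bounded. Finally, under any strategy $d\nu=B_0(\beta'-\beta)dt+\sigma_0dw^0$. Hence
$$\mathbb E_a\int_a^bZ^\intercal d\nu=-\mathbb E_a\int_a^b\beta^\intercal R_0(\beta'-\beta)\,dt,$$
and (13) follows from (7). ∎

The prescribed strategy in a block is the one for which $\nu$ is $\sigma_0$ times a Wiener process. Under it, $\delta_t=\mathbb E_t\int_t^b\mathcal K(t,s)\beta_s\,ds$.

**Definition 2 (Settlement).** A settlement at $t_1<T$ is a Borel family, indexed by $(x,y)\in\mathbb R^d\times(0,\infty)$, of Nash equilibria of the game started at $(t_1,x)$, such that:

- **(S1)** the major agent's cost is $V(t_1,x)+y$;
- **(S2)** $\mathbb E\int_{t_1}^T\Psi(t_1,s)\bar\Pi(s)\mathbb B_0\beta_s\,ds=0$;
- **(S3)** $\mathbb E\int_{t_1}^T|\beta|^2_{R_0}dt\le4y$.

**Lemma 5 (Reduction to Settlements).** *If settlements exist at times arbitrarily close to $T$, then (a) and (b) of Theorem 3 hold.*

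*Proof.* Let $X^{\beta^\circ}$ have a law in $\mathfrak L$, and let $\epsilon>0$. We have $\operatorname{ran}B_0R_0^{-1}B_0^\intercal=\operatorname{ran}B_0$, and bounded cylindrical simple processes are dense in $L^2$. So there is a block on some $[0,b]$, $b<T$, whose prescribed residual satisfies $\mathbb E\int_0^T|B_0(\beta-\beta^\circ)|^2dt\le\epsilon$.

Put $y=1+\sup|D|$. Run this block, and at a time $t_1>b$ start the settlement indexed by $(X_{t_1},y-D)$.

The conditional law given $\mathcal F_{t_1}$ of any strategy of the major agent is a.s. a strategy of the game started at $t_1$. By (S1) and (13), the total cost of that strategy is at least
$$\mathbb E[I_{0,t_1}+V(t_1,X_{t_1})+y-D]\ge V(0,X_0)+y .$$
Equality holds for the prescribed strategy. By (S3), $\beta$ is square integrable. By (S2) and $\Psi(t,s)=\Psi(t,t_1)\Psi(t_1,s)$, the settlement contributes nothing to (6) before $t_1$. Hence (6) holds throughout, and the profile is an equilibrium.

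Drive $X^{\beta^\circ}$ by the Wiener process of this equilibrium. From (5), (6) and (S3),
$$\mathbb E\sup_t|X_t-X^{\beta^\circ}_t|^2\le C\,\mathbb E\Big(\int_0^T|B_0(\beta-\beta^\circ)|\,dt\Big)^2\le C\epsilon+C(T-t_1)y .$$
Letting $t_1\uparrow T$ and then $\epsilon\downarrow0$ proves (a). For (b), omit the block and take any $y>0$. The value $y=0$ is attained by the affine equilibrium. ∎

The settlements rely on the following estimate.

**Lemma 6 (Costly Responses).** *Let $\dot v=\mathbb Av$. For every mean control and every strategy of the major agent,*
$$\mathbb E_t\Big(\int_t^Tv^\intercal\Pi_0\tilde B\delta_s\,ds\Big)^2\le C(1+|X_t|^2+\mathcal J_t).\tag{14}$$

*Proof.* By (3) and (4),
$$d(v^\intercal p^0)=v^\intercal\big(\Pi_0\tilde B\delta-\mathbb H_0^\intercal Q_0y^0\big)dt+v^\intercal\Pi_0\iota\,d\xi,\qquad p^0_T=\mathbb H_0^\intercal\widehat Q_0y^0_T .$$
Integrate from $t$ to $T$. Every term other than the one containing $\delta$ has conditional second moment bounded by the right side of (14). ∎

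### 5.2. Settlement by Escalating Expectations

Suppose that $\operatorname{ran}B_0\subsetneq\operatorname{ran}\sigma_0$ and $\Gamma\not\equiv0$. Choose $\ell$ with $B_0^\intercal\ell=0$ and $|\sigma_0^\intercal\ell|=1$. Then $\ell^\intercal\xi$ is a Wiener process under every strategy, so it provides lotteries that the major agent cannot manipulate.

At each stage a fair lottery either cancels the debt or makes it very large. In the second event the major agent is expected to exert a large control of random sign, and the minor agents act on this expectation. If the major agent shirks, its expected debt grows geometrically. The minor agents' reaction costs it a polynomially small fraction of that debt, so it cannot shirk forever at finite cost. The proof has four steps:

- (ii.a) define the stages;
- (ii.b) verify the minor agents' optimality;
- (ii.c) estimate the effect of shirking;
- (ii.d) verify the major agent's optimality.

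**Step (ii.a).** By analyticity, $\Gamma(t,s)=(s-t)^\alpha\Gamma_\alpha(t,s)$ for an integer $\alpha\ge0$ and an analytic $\Gamma_\alpha$ with $\Gamma_\alpha(t,t)\ne0$ for all but finitely many $t$. Fix such a time $t_1<T$.

Since $\Gamma$ ends with the factor $B_0$, we can choose $e=-R_0^{-1}B_0^\intercal z$ with $|e|_{R_0}=1$, and a solution of $\dot v=\mathbb Av$, such that
$$c(s-t)^\alpha\le v(t)^\intercal\Gamma(t,s)e\le C(s-t)^\alpha\tag{15}$$
for all $t\le s$ near $t_1$. Note that $z^\intercal B_0e=-1$.

For small $\tau\le\frac12$ put
$$\tau_j=\tau/j^2,\qquad t_j'=t_j+\tau_j,\qquad t''_j=t'_j+\tau_j^2,\qquad t_{j+1}=t_j''+\tau_j .$$
These times accumulate before $T$, inside the range of (15). Let $\kappa=2|B_0e|_*+2$. A second constant $\kappa_1$ is fixed below.

Start with the debt $Y_1=y$. If $Y_j=0$, nothing further happens. If $Y_j>0$, stage $j$ runs as follows.

1. Let $g_j$ be the least positive integer for which $\mathsf p_j=\operatorname{Prob}(|\mathcal N(0,\tau_j)|\ge g_j)$ satisfies
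$$\rho_j:=\big(\tau_jY_j/(\kappa_1\mathsf p_j)\big)^{1/2}\ge1+|X_{t_j}| .$$
2. Let $E_j=\{Y_j>0,\ |\ell^\intercal(\xi_{t'_j}-\xi_{t_j})|\ge g_j\}$. The debt becomes $Y_j'=Y_j/\mathsf p_j=\kappa_1\rho_j^2/\tau_j$ on $E_j$, and $Y'_j=0$ off $E_j$.
3. If $E_j$ occurs and $|X_{t'_j}|\le2\rho_j$, run a block of radius $\kappa\rho_j$ on the grid $t_j'<t''_j<t_{j+1}$. Take $Z^0=0$ and $Z^1=\varsigma_j\rho_jz/\tau_j$, where $\varsigma_j=\pm1$ is the sign of the first coordinate of $\sigma_0^+\nu_{t''_j}$.
4. Put $Y_{j+1}=Y'_j-D_j$, where $D_j$ is the payment of that block, or $0$ if no block is run.

Before the exit time of the block, $|X|$, $|L|$, $|\hat u^0|$ and $|\delta|$ are at most $C\rho_j$. Hence $|D_j|\le C\rho_j^2/\tau_j$, with $C$ independent of $\kappa_1$ and $\tau$. Fix $\kappa_1$ so that $|D_j|\le Y_j'/2$. The debts are then nonnegative.

Since $g_j\ge1$ and $\ell^\intercal\xi$ is uniformly continuous, only finitely many $E_j$ occur on any path. So the prescribed controls are defined and bounded along every path. Under every strategy of the major agent,
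$$\mathbb P(E_j\mid\mathcal F_{t_j})\le\tau_j,\qquad m_j:=\mathbb EY_j=\mathbb EY_j'<\infty .\tag{16}$$
In particular, $\beta$, $\delta$ and $X$ are square integrable on each $[t_1,t_j]$.

**Step (ii.b).** Consider the prescribed strategy. In block $j$, $|\beta|_{R_0}$ takes only the values $0$ and $\rho_j/\tau_j$. Therefore
$$\mathbb E_{t'_j}\int_{t_j'}^{t_{j+1}}|L^\intercal\delta|\,dt\le C\rho_j\tau_j\,\mathbb E_{t'_j}\int_{t_j'}^{t_{j+1}}|\beta|\,dt\le C\tau_j^2\,\mathbb E_{t'_j}\int_{t_j'}^{t_{j+1}}|\beta|_{R_0}^2dt .$$
For small $\tau$ this gives
$$m_j-m_{j+1}=\mathbb ED_j\ge\tfrac14\mathbb E\int_{t_j}^{t_{j+1}}|\beta|^2_{R_0}dt .$$
Summing over $j$ proves (S3).

The reflection $\nu\mapsto-\nu$ reverses $\beta$ within a block. So $\mathbb E_{t_j'}\beta_s=0$ for $s\in[t'_j,t_{j+1}]$. Future blocks therefore contribute nothing to (6), which proves both (6) and (S2).

**Step (ii.c).** Define
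$$o_j=\max_{[t_j,t_{j+1}]}|\xi-\xi_{t_j}|,\qquad\Delta_j=\int_{t_j}^{t_{j+1}}v^\intercal\Pi_0\tilde B\delta_t\,dt .$$
Consider a path in $E_j$ with $o_j\le c_0\rho_j$, where $c_0$ and $\tau$ are small. By (4), $|X_{t'_j}|\le2\rho_j$, so the block is run. By (12), up to the exit time,
$$|\nu|_*\le(Cc_0+C\tau+|B_0e|_*)\rho_j\le\kappa\rho_j/2 .$$
Hence there is no exit. Using (12) again, together with $z^\intercal B_0e=-1$,
$$D_j\le\big(\tfrac12-1+Cc_0+C\tau\big)\rho_j^2/\tau_j\le-Y_j'/(4\kappa_1).$$

Along this path $\nu$ stays at distance at least $1$ from the boundary. For small $\tau$, the continued path $\nu^t$ therefore avoids exit with probability at least $\frac12$. By (15), the part of $\varsigma_j\Delta_j$ coming from $[t_j'',t_{j+1}]$ is at least $c\rho_j\tau_j^{\alpha+1}$. The part coming from $[t'_j,t_j'']$ has modulus at most $C\rho_j\tau_j^{\alpha+2}$. So $|\Delta_j|\ge c\rho_j\tau_j^{\alpha+1}$.

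On the remaining paths of $E_j$ we have $Y_j'\le Co_j^2/\tau_j$. Combining the two cases, and putting $c_1=1/(4\kappa_1)$, every path satisfies
$$Y_{j+1}\ge(1+c_1)Y'_j-C\tau_j^{-1}o_j^2\mathbf 1_{E_j},\qquad Y'_j\le C\tau_j^{-2\alpha-3}(\Delta_j^2+o_j^2).\tag{17}$$

**Step (ii.d).** Fix any strategy of finite cost, and put $\Sigma_j=\sum_{l\le j}\Delta_l$. By Lemma 6, $\mathbb E\Sigma_\infty^2<\infty$.

Off $E_{j+1}$ we have $\Sigma_\infty=\Sigma_j$. By (16), this happens with conditional probability at least $\frac12$ given $\mathcal F_{t_{j+1}}$. Thus $\mathbb E\Sigma_j^2\le2\mathbb E\Sigma_\infty^2$, and $\sup_j\mathbb E\Delta_j^2<\infty$. By the second inequality in (17), $m_j$ grows at most polynomially in $j$.

The first inequality in (17) gives $m_{j+1}\ge(1+c_1)m_j-\epsilon_j$, where, by (16) and the Cauchy–Schwarz inequality,
$$\epsilon_j=C\tau_j^{-1}\mathbb E[o_j^2\mathbf 1_{E_j}]\le C\,\mathbb E\int_{t_j}^{t_{j+1}}|u^0|^2dt+C\sqrt{\tau_j}\longrightarrow0 .$$
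Iterating and using the polynomial bound,
$$m_j\le\sum_{l\ge0}(1+c_1)^{-l-1}\epsilon_{j+l}\longrightarrow0.\tag{18}$$

By (7), (13) and (16),
$$\mathbb E\big[I_{t_1,t'_j}+V(t'_j,X_{t'_j})+Y'_j\big]=V(t_1,x)+y+\tfrac12\mathbb E\int_{t_1}^{t'_j}|\beta'-\beta|^2_{R_0}dt.\tag{19}$$
Off $E_j$ we have $\delta=0$ after $t_j'$, so $\mathcal J_{t'_j}\ge V(t_j',X_{t'_j})$. On $E_j$ we have $V(t'_j,X_{t'_j})\le C(Y'_j+o_j^2)$. The cost of the strategy is therefore at least
$$V(t_1,x)+y-C(m_j+\epsilon_j).$$
By (18), it is at least $V(t_1,x)+y$.

For the prescribed strategy, $\mathcal J_{t'_j}=V(t_j',X_{t'_j})$ off $E_j$. So (19) bounds its expected cost on $E_j^c$ by $V(t_1,x)+y$. Since $E_j^c\uparrow\Omega$, the prescribed strategy is optimal and (S1) holds.

In the equilibria that Lemma 5 builds from this settlement, $u^0$ is bounded along every path. They are fully supported by Theorem 1. This completes the proof of Theorem 4. ∎

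### 5.3. Settlement by Threats

Suppose that (U1), (U2) and (U3) all fail. By Lemma 3 and analyticity, there is a solution of $\dot v=\mathbb Av$ such that $\gamma=\tilde B^\intercal\Pi_0v$ vanishes on no interval. Two cases remain. In both, $t_1<T$ is arbitrary and $t_1<t_2<t_3<T$.

**Case 1: $\operatorname{ran}B_0\not\subset\operatorname{ran}\sigma_0$.** Here some deviations are detected with certainty, as in the informational non-uniqueness of [14]. Choose $\ell$ with $\sigma_0^\intercal\ell=0$ and $B_0^\intercal\ell\ne0$.

For a deterministic $\beta^1\in L^2[t_1,t_2]$ define
$$\delta^1_t=\int_t^{t_2}\mathcal K(t,s)\beta^1_s\,ds,\qquad-\dot g=\mathbb A^\intercal g+\Pi_0\tilde B\delta^1,\quad g(t_2)=0 .$$
The maps $\beta^1\mapsto\delta^1$ and $\beta^1\mapsto g$ have small $L^2$ norm when $t_2$ is close to $t_1$. For each scalar $\phi\in C^1[t_1,t_2]$, the equation
$$R_0\beta^1+\mathbb B_0^\intercal g=\phi B_0^\intercal\ell$$
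then has a unique solution, and
$$\kappa_2:=\int_{t_1}^{t_2}\big(\tfrac12|\beta^1|^2_{R_0}+g^\intercal\mathbb B_0\beta^1+g^\intercal\tilde B\delta^1\big)dt\ge\tfrac14\int_{t_1}^{t_2}|\beta^1|^2_{R_0}dt .$$
Choose $\phi\ne0$ satisfying the finitely many linear conditions
$$g(t_1)=0,\qquad\int_{t_1}^{t_2}(g^\intercal\mathfrak b+s_0^\intercal\tilde B\delta^1)\,dt=0,\qquad\int_{t_1}^{t_2}\Psi(t_1,s)\bar\Pi\mathbb B_0\beta^1_s\,ds=0 .$$
Then $\kappa_2>0$. On $[t_1,t_2]$ prescribe $(\beta,\delta)=\mu(\beta^1,\delta^1)$ with $\mu=\sqrt{y/\kappa_2}$. Define pathwise, by integration by parts,
$$\chi=-\mu\int_{t_1}^{t_2}\phi\,\ell^\intercal\big(d\xi-B_0(\hat u^0+\beta)\,dt\big).$$
Under any strategy, $\chi=-\mu\int\phi\,\ell^\intercal B_0(\beta'-\beta)\,dt$.

Itô's formula for $g^\intercal X$ gives
$$\mathbb E\int_{t_1}^{t_2}L^\intercal\delta\,dt=\mu\,\mathbb E\int_{t_1}^{t_2}g^\intercal(\mathbb B_0\beta'+\tilde B\delta)\,dt .$$
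Inserting this in (7) and completing the square,
$$\mathbb E[I_{t_1,t_2}+V(t_2,X_{t_2})+\chi]=V(t_1,x)+y+\tfrac12\mathbb E\int_{t_1}^{t_2}|\beta'-\beta|^2_{R_0}dt .$$

After $t_2$, take $\delta=0$ if $\chi\le0$. If $\chi>0$, take $\delta=\mu'\gamma$, with an $\mathcal F_{t_2}$-measurable $\mu'$ so large that (14) forces $\mathcal J_{t_2}\ge V(t_2,X_{t_2})+\chi$. Every strategy then costs at least $V(t_1,x)+y$. The prescribed strategy has $\chi=0$ and attains this value. Conditions (6), (S2) and (S3) hold by construction.

**Case 2: $\{0\}\ne\operatorname{ran}B_0\subsetneq\operatorname{ran}\sigma_0$ and $\Gamma\equiv0$.** Let $z$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda>0$. Let $X^*$ be as in Lemma 3, started at $(t_1,x)$, and put
$$\zeta_t=z^\intercal\Big(W_t-W_{t_1}-\int_{t_1}^t\Theta\hat u^0(s,X^*_s)\,ds\Big).$$
Let $\mathsf h(t,\zeta)=\operatorname{Prob}(|\zeta+\mathcal N(0,t_2-t)|\le\varrho)$, with $\varrho$ chosen so that $\mathsf h(t_1,0)=e^{-\lambda y}$. On $[t_1,t_2)$ prescribe
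$$\theta_t=\partial_\zeta\log\mathsf h(t,\zeta_t),\qquad\beta_t=\lambda^{-1}R_0^{-1}\Theta^\intercal z\,\theta_t,\qquad\delta_t=\Big(\int_t^{t_2}\mathcal K(t,s)\,ds\Big)\beta_t .$$
Since $|\theta_t|\le(|\zeta_t|+\varrho)/(t_2-t)$, we have $|\delta_t|\le C(|\zeta_t|+\varrho)$ on every path. Since $\Gamma\equiv0$, Lemma 3(i) applies on every path up to $t_2$.

The prescribed law is the law of $\xi$ in the affine equilibrium, conditioned on $\{|\zeta_{t_2}|\le\varrho\}$. By Girsanov's theorem its residual is $\beta$. By Theorem 2, $\frac12\mathbb E\int|\beta|_{R_0}^2dt=y$, which gives (S3). The function $\partial_\zeta\mathsf h$ also solves the backward heat equation. So under this law $\theta$ is a martingale on $[t_1,t_2)$, with $\theta_{t_1}=0$. This gives (6) and (S2).

If $|\zeta_{t_2}|>\varrho$, let
$$\delta=\exp\big(|\ell^\intercal(\xi_{t_3}-\xi_{t_2})|^4\big)\,\gamma\quad\text{on }[t_3,T],$$
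with $\ell$ as in Section 5.2. This is finite on every path, but (14) gives $\mathcal J_{t_2}=\infty$.

Under any strategy of finite cost, the law of $\zeta$ is therefore carried by an event of Wiener measure $e^{-\lambda y}$. Its relative entropy is at least $\lambda y$. The drift of $\zeta$ is $z^\intercal\Theta\beta'$, and $(z^\intercal\Theta\beta')^2\le\lambda|\beta'|^2_{R_0}$. Theorem 2 thus gives $\frac12\mathbb E\int|\beta'|^2_{R_0}dt\ge y$. By (7) and $L^\intercal\delta=0$, the prescribed strategy is optimal and (S1) holds.

Whenever (U1), (U2) and (U3) all fail, Section 5.2 or one of these two cases supplies settlements arbitrarily close to $T$. Lemma 5 then gives (a) and (b), and (b) implies non-uniqueness. Together with Sections 4.1 and 4.2, this proves Theorem 3. ∎
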